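# Does Partial Observability Bring Back the Curse of Horizon? A Super-Polylogarithmic Lower Bound at Constant Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An episodic tabular Markov decision process with stationary transitions and total reward at most 1 can be learned from a number of episodes that is at most polylogarithmic in the horizon $H$. In this sense, a long horizon does not make reinforcement learning much harder than contextual bandits. We show that this fails when the state is hidden, even if the size of the model is constant.

For every $\gamma<1/2$ we construct stationary partially observable Markov decision processes (POMDPs) with two actions, two observations, a number of states depending only on $\gamma$, and one unknown parameter. The optimal policy is rewarded with probability at least $0.99$. Yet every algorithm has an instance on which, with probability at least $0.99$, it sees no reward in its first $\exp((\ln H)^\gamma)$ episodes. Hence POMDPs admit no $\mathrm{polylog}(H)$ sample complexity bound, even one whose degree depends arbitrarily on the size of the model.

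The environment acts as a finite-state verifier, to which the agent must prove that it knows the parameter. The protocol is designed so that a failed attempt teaches the agent almost nothing.

## 1 Introduction

A contextual bandit (CB) is an episodic reinforcement learning (RL) problem with horizon $H=1$. Jiang and Agarwal (2018) asked how many more episodes are needed as $H$ grows, when the total reward of an episode is normalized to lie in $[0,1]$. They conjectured polynomial growth.

For tabular Markov decision processes (MDPs) with stationary transitions, the conjecture is false. Wang et al. (2020) obtained a bound polylogarithmic in $H$. Zhang, Ji and Du (2021) gave an efficient algorithm whose regret over $K$ episodes, with $S$ states and $A$ actions, is $O((\sqrt{SAK}+S^2A)\,\mathrm{polylog}(SAHK))$. This is nearly the CB rate. Later work removed $H$ altogether (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026).

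These results assume that the agent sees the state. Without that assumption, learning can require $A^{\Omega(H)}$ episodes (Krishnamurthy et al., 2016; Jin et al., 2020). However, those instances store a secret action for each step, so the model grows with $H$. They show that large models are hard to learn, and they leave the effect of the horizon itself undecided:

> **Can every POMDP of a fixed size be learned from $\mathrm{polylog}(H)$ episodes?**

There are two reasons to expect so. First, a model class with constantly many parameters has metric entropy $O(\log H)$, so estimation is cheap. Second, a finite-state environment can by itself extract only $O(\log\log H)$ bits from a transition probability in $H$ steps (see Section 3), so it seems unable to check a longer secret.

### 1.1 Main Results

We show that the answer is no.

**Theorem 1.** *For every $\gamma\in(0,1/2)$ there are constants $S_\gamma$ and $H_\gamma$ with the following property. For every $H\ge H_\gamma$ there is a finite family of stationary POMDPs with $S_\gamma$ states, two actions, two observations, horizon $H$ and total reward in $\{0,1\}$ such that:*

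1. *the members differ only in one number $\theta$, of which the transition probabilities are known affine functions;*
2. *every member has optimal value at least $0.99$;*
3. *for every algorithm there is a member on which, with probability at least $0.99$, the algorithm receives no reward in its first $2\exp((\ln H)^\gamma)$ episodes.*

The theorem has two main consequences.

1. For every $K\le\exp((\ln H)^\gamma)$, the minimax expected regret is at least $0.98K$. This excludes every bound of the form $CK^{1-\alpha}\ln^C(HK)$, however $C$ and $\alpha>0$ depend on the size of the model. Running the output policy for one more episode shows that $\exp((\ln H)^\gamma)$ episodes do not suffice to find a $1/2$-optimal policy with probability $1/2$.
2. The horizon alone separates RL from CB. At constant size and accuracy, a CB or an MDP is learned from $O(1)$ episodes. A POMDP can need more episodes than any power of $\log H$.

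| Model | Reference | Size of the model | Dependence on $H$ |
|---|---|---|---|
| MDP | Wang et al. (2020); Zhang et al. (2021) | any | at most $\mathrm{polylog}(H)$ |
| MDP | Li et al. (2021); Zhang et al. (2022); Zhou et al. (2026) | any | none |
| Latent MDP, context revealed afterwards | Zhou et al. (2023) | any | at most $\mathrm{polylog}(H)$ |
| POMDP | Krishnamurthy et al. (2016); Jin et al. (2020) | grows with $H$ | at least $A^{\Omega(H)}$ |
| Low-rank MDP | Dann et al. (2021) | grows with $H$ | at least $H^{\Omega(\mathrm{rank})}$ |
| **POMDP** | **This work** | **constant** | **at least $\exp((\ln H)^\gamma)$** |

*Table 1: Dependence of the number of episodes on the horizon, at constant accuracy.*

The construction rests on three ideas.

1. The environment uses the agent's memory to test a digit of $\theta$ that it cannot read itself. The test is hidden among decoys.
2. The test stays hidden only if the agent supplies the earlier digits correctly. Random challenges enforce this, with tests of earlier digits running at much higher rates than tests of later ones.
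3. The counters that the protocol needs are also stored by the agent. Rare hidden checks prevent it from reporting a value that is too small, and the horizon prevents it from reporting one that is too large.

Section 4 gives the construction and Section 5 explains these ideas.

## 2 Preliminaries

**Notation.** Each occurrence of $\mathrm{Coin}(q)$ is a new independent bit that equals 1 with probability $q$. For a nonnegative vector $f$, $|f|$ is the sum of its entries. We write $\mathrm{TV}$ for total variation distance.

**Episodic partially observable RL.** A stationary POMDP has finite sets of states, actions and observations, an initial distribution, and a transition kernel $P(s'\mid s,a)$ that does not depend on the step. Here the observation and the reward are known functions of the state. An episode has $H$ steps. The agent sees observations and rewards, but not states. A policy may be randomized and may depend on the whole history. We write $V^\pi$ for its expected total reward and $V^*=\sup_\pi V^\pi$.

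We use the normalization of Jiang and Agarwal (2018) and Zhang et al. (2021).

**Assumption 1 (bounded total reward).** Rewards are nonnegative, and under every policy they sum to at most 1 in each episode.

**Sample complexity.** An algorithm chooses the policy $\pi^t$ of episode $t$ from the earlier trajectories. Its regret is $\sum_{t\le K}(V^*-V^{\pi^t})$. A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$. The algorithm knows $H$ and the family of instances, and it has unlimited computing power.

## 3 Background and Related Work

**Horizon-free bounds.** For tabular MDPs, Zhou et al. (2026) prove regret $\widetilde O(\sqrt{SAK}+S^8A^3)$ with no dependence on $H$. Chen (2026) separates MDPs from CB by a factor of order $\sqrt{\ln\ln\ln S}$, which is bounded at fixed size. With hidden information, Zhou et al. (2023) obtain polylogarithmic dependence on $H$ for latent MDPs whose context is revealed after each episode. The guarantees for revealing POMDPs (Jin et al., 2020; Liu et al., 2022) and for general latent MDPs with a fixed number of contexts (Kwon et al., 2024) are polynomial in $H$.

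**Previous lower bounds.** The closest earlier results are the two lower bounds in Table 1. The first uses $\Omega(H)$ states or step-dependent transitions. The second uses a very large observation space. We know of no earlier super-polylogarithmic lower bound for stationary POMDPs of constant size.

**The coin problem.** A read-once branching program of constant width and length $H$ cannot distinguish a fair coin from one of bias $\epsilon$ with constant advantage unless $\epsilon\ge1/\mathrm{polylog}(H)$ (Brody and Verbin, 2010; Steinberger, 2013). See also Aaronson and Drucker (2011). This is the obstacle that our construction has to get around.

**Finite-state verifiers and zero knowledge.** Several of our tools come from complexity theory.

- Asking a prover to recover a hidden bit, in order to show that two distributions differ, is the graph non-isomorphism protocol of Goldreich, Micali and Wigderson (1991).
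- Dwork and Stockmeyer (1992) studied finite-state verifiers, including their zero-knowledge properties. In our setting the secret to be protected belongs to the verifier.
- Dimitrijevs and Yakaryılmaz (2018) let a space-bounded verifier read digits of a coin's bias with a prover's help. They do not need to keep the bias secret.
- Comparing unary counters through exponentially small probabilities is due to Freivalds (1981). Condon and Lipton (1989) used it for interactive proofs, and Madani et al. (2003) for the undecidability of POMDP planning.
- Hiding a signal by making it rare is the principle behind privacy amplification by subsampling (Kasiviswanathan et al., 2011).

Our proof does not rely on any theorem from these papers.

## 4 Main Construction

**Parameters.** Fix a positive integer $d$ with $\gamma<1/(2+3/d)$. Constants may depend on $d$, and $H$ is assumed to be large. Set

$$J=\big\lfloor(\ln H)^{1/(2+3/d)}\big\rfloor,\qquad m=\lceil J^{1/d}\rceil,\qquad L=\lceil J^2\ln^2J\rceil,\qquad B=J^4,$$

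$$w_j=(1-1/B)B^{1-j},\qquad w=w_J,\qquad \nu=w^{4J+9},\qquad \rho=w\nu^m,\qquad p=w^{4J+4}\rho .$$

Since $\ln(1/w)=\Theta(J\ln J)$, we have

$$J^Cw=o(2^{-J})\ \text{ for every constant } C,\qquad\qquad J(8/9)^L=o(w^{4J+5}).\tag{1}$$

There is one instance $M_z$ for each secret $z\in\{0,1\}^J$. Its parameter is $\theta=\sum_{j\le J}w_jz_j\in[0,1)$.

**The protocol.** The environment runs Algorithm 1. The variables $\mathsf{valid}$, $\mathsf{armed}$, $\mathsf{real}$, $b$ and $e$ are hidden. Public coins are shown to the agent. Initially $\mathsf{valid}=1$.

> **Algorithm 1: the environment's protocol**
>
> *Pass* (repeated until the protocol halts):
>
> 1. $\mathsf{armed}\leftarrow\mathsf{valid}\wedge\mathrm{Coin}(\rho)$.
> 2. For $j=1,\dots,J$, do $\mathrm{Read}(j)$.
> 3. If a public $\mathrm{Coin}(p)$ is 1, pay the reward $\mathsf{valid}$ and halt.
>
> $\mathrm{Read}(j)$:
>
> 4. Read a bit $x_j$ from the agent.
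> 5. If a public $\mathrm{Coin}(w^3)$ is 1, *challenge* the bit: abandon the current loop or test and jump to $\mathrm{Test}(j,x_j)$.
>
> $\mathrm{Test}(i,c)$:
>
> 6. $\mathsf{real}\leftarrow\mathsf{armed}\wedge\mathrm{Coin}(w^{4i})$. Draw $b\in\{\pm1\}$ and $e\in\{-1,0,1\}$ uniformly.
> 7. Repeat the *round* in lines 8–10 until $L$ ticks have occurred.
> 8. For $j=1,\dots,i-1$, do $\mathrm{Read}(j)$. Then set $x_i\leftarrow1-c$.
> 9. Show a random *signal* $Y\in\{\pm1\}$. Its mean is $bB^{i-J}\big(\theta-\sum_{j\le i}w_jx_j\big)$ if $\mathsf{real}=1$, and $ew$ otherwise.
> 10. *Tick* if a public $\mathrm{Coin}(w^2)$ is 1.
> 11. After the last round, read a guess $\hat b\in\{\pm1\}$. If $\mathsf{real}=1$ and $\hat b\ne b$, set $\mathsf{valid}\leftarrow0$. Jump to line 3.

We call $i$ the *level* of the test. A test that is not real is a *decoy*. Levels strictly decrease within a pass, so a pass has at most $J$ tests and needs no call stack. We now turn the protocol into a POMDP in three steps.

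**Step 1: a program with registers.** Algorithm 1 can be run by a fixed program with a finite control state, constantly many hidden bits, and constantly many registers taking values in $\{0,\dots,L\}$. The registers hold $i$, $j$, the tick count, loop counters, and the constants $J$ and $L$.

One *instruction* reads an input bit, which it may ignore, and tests the registers for zero. It tosses constantly many coins with biases from a fixed list, updates the control state and the hidden bits, changes each register by at most one, and shows constantly many bits. Registers are copied and compared by loops. The control state and the registers depend only on input bits and public coins.

Lines 6 and 9 need only constantly many hidden bits:

- The bit $\mathsf{real}$ is set to $\mathsf{armed}$ and then ANDed with $i$ copies of $\mathrm{Coin}(w^4)$.
- As each of $x_1,\dots,x_i$ is produced, toss $\mathrm{Coin}(1-1/B)$. Let $X$ be the bit $x_j$ at the first success, or 0 if there is none. Then $\mathbb EX=\sum_{j\le i}w_jx_j$.
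- Let $D$ be the AND of $J-i$ copies of $\mathrm{Coin}(1/B)$.
- Put $U=bD(\mathrm{Coin}(\theta)-X)$ in a real test and $U=e\cdot\mathrm{Coin}(w)$ in a decoy. Show $Y=U$ if $U\ne0$, and a uniform sign otherwise.

Lines 4 and 5 together form one instruction. Line 3 is also one instruction. Unless it halts, it starts the next pass: it resets the control state, the registers and all hidden bits except $\mathsf{valid}$, and then executes line 1. The first pass is started by the initial distribution.

A test has at most $L/w^2$ rounds in expectation, and a round takes $\mathrm{poly}(J)$ instructions. By (1), a pass takes at most $w^{-3}$ instructions in expectation.

**Step 2: the report machine.** The registers are the only storage whose size grows with $H$. Since $L<(m+1)^{3d}$, each can be written with $3d$ digits in base $m+1$. Let $k$ be the total number of digits, which is a constant. Represent a digit $v$ by the two *fields* $v$ and $m-v$. The registers then form a vector $u\in\{0,\dots,m\}^{2k}$ with $|u|=km$.

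Zero tests and carries depend only on which fields are zero. An instruction leaves the two fields of a digit unchanged, or moves one unit between them, or swaps them when the digit wraps around. In each case the next vector $u'$ satisfies

$$m+1-u'_\ell=u_{\tau(\ell)}+\delta_\ell,\qquad\delta_\ell\in\{0,1,2\}.\tag{2}$$

Here the index $\tau(\ell)$ and the offset $\delta_\ell$ are determined by the control state, the input bit, the public coins and the zero pattern of $u$.

The *report machine* does not store $u$. It stores hidden *guard* bits $G_1,\dots,G_{2k}$ instead. At the start of each pass it draws $G_\ell=\mathrm{Coin}(\nu^{m+1-u_\ell})$, where $u$ is the initial vector. With each input bit, the agent submits a *report* $f\in\mathbb Z_{\ge0}^{2k}$. The machine then acts as follows.

- If $G_\ell\wedge\mathrm{Coin}(\nu^{f_\ell})=1$ for some $\ell$, it sets $\mathsf{valid}\leftarrow0$. We say that a guard *trips*.
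- It executes the instruction, using the zero pattern of $f$ in place of that of $u$. Impossible patterns are handled in any fixed way.
- Unless a new pass has started, it redraws $G_\ell=\mathrm{Coin}(\nu^{f_{\tau(\ell)}+\delta_\ell})$ for every $\ell$.

A report is *admissible* if $|f|\le km$.

**Step 3: the POMDP.** Let $H_0=w^{-4}/p$ and $\kappa=(H_0/H)^{1/(km)}$. We have

$$\ln\big(H_0(H_0/w)^{km}\big)=O(m^2J^2\ln J)=O(J^{2+2/d}\ln J)=o(\ln H).$$

Hence $\kappa\le w/H_0$, and therefore

$$\kappa^{-km}=H/H_0,\qquad\qquad H\kappa^{km+1}=H_0\kappa\le w.\tag{3}$$

In $M_z$, the agent spells a report $f$ and an input bit $x$ with the binary actions $1^{f_1}0\,1^{f_2}0\cdots1^{f_{2k}}0\,x$. While reading them, the environment shows the observation 0. It records the zero pattern of $f$ and generates two copies of each $\mathrm{Coin}(\nu^{f_\ell})$. It also generates an *acceptance bit* $\mathrm{Coin}(\kappa^{|f|})$. Each of these bits is a running AND of one coin per symbol 1.

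The environment then shows the acceptance bit. If this bit is 0, it discards the report and changes nothing else. If it is 1, it performs one step of the report machine and spells out the shown bits in a fixed number of steps. On halting it pays the reward once and enters an absorbing state.

The result is a stationary POMDP that satisfies Assumption 1 and whose number of states depends only on $d$. The only unknown coin is $\mathrm{Coin}(\theta)$, tossed at most once per step. This proves part 1 of Theorem 1.

Let $M_\varnothing$ be the same POMDP started with $\mathsf{valid}=0$. It never pays a reward. It is never armed, so its trajectories do not depend on $z$.

## 5 Technique Overview

**Main difficulty.** We want $2^J$ instances that the agent can only try one at a time. With constantly many states, the secret must be stored in the digits of a probability. The coin problem says that the environment cannot read these digits. The agent could read them by averaging many tosses, but it would then learn the secret in one episode. So the environment must use the agent's memory without informing the agent.

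**Technique 1: testing one digit without revealing it.** $\mathrm{Test}(i,c)$ checks the claim $z_i=c$. The environment subtracts from $\theta$ the earlier digits, which the agent supplies, and the *opposite* of the claimed digit. If the claim is true, a bias of about $\pm w$ remains, and the agent recovers the hidden sign $b$ by a majority vote. If the claim is false, almost no bias remains, and the agent must guess.

In both cases the signals resemble those of one of the three decoys. So the agent can never become confident that a test is real. Moreover, a pass is armed only with probability $\rho$. It can therefore punish a false claim with probability proportional to $\rho$, while it reveals only $O(\rho^2)$ in Kullback–Leibler divergence.

**Technique 2: challenges at graded rates.** An agent that supplies a wrong earlier digit can make a real test stand out from the decoys and learn $\theta$ from it. The environment has too little memory to check the earlier digits while the test is running. Instead it occasionally abandons the test and checks one digit that has just been supplied.

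In an armed pass, a wrong digit at level $i$ falls in a real test with probability $O(w^{4i})$. It leads to a real test of a false claim at a lower level with probability $\Omega(w^3\cdot w^{4(i-1)})$, which is larger by a factor $1/w$. So the agent almost always loses $\mathsf{valid}$ first, and from then on it sees only decoys. Each of the $J$ levels costs a factor $\exp(O(J\ln J))$ in the horizon. This is the source of the exponent $1/2$.

**Technique 3: letting the agent hold the counters.** Reporting a field that is too small multiplies the chance that its guard trips by at least $1/\nu$. That chance then far exceeds the chance of being armed.

The guards alone could be evaded by making every field too large. But a report that is too long is accepted at most $\kappa$ times as often as a correct one. The horizon is long enough for correct reports to be accepted as often as needed, and too short for even one overlong report to be accepted. Once the total length is bounded, any incorrect report has a field that is too small.

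## 6 Proof of Theorem 1

This section states the lemmas and derives the theorem from them. The lemmas are proved in the appendices. Fix $z$. Except in Lemmas 3 and 7, we consider the report machine, run without a time limit against a deterministic agent that submits only admissible reports.

The *transcript* of a pass consists of everything the agent submits and is shown in that pass, excluding the halting coin and the reward. A report is *correct* if it equals the vector $u$ that the program of Step 1 would hold. The first incorrect report of a pass is a *misreport*.

Until a misreport, the machine executes Algorithm 1 exactly, apart from the effect of the guards on $\mathsf{valid}$. When we speak of tests, challenges and lies, we refer only to this part of the pass. A *lie* is a bit $x_j\ne z_j$ read in line 4. $\mathrm{Test}(i,c)$ is *false* if $c\ne z_i$. Thus challenging a lie calls a false test.

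Before any lie in a real $\mathrm{Test}(i,c)$, the signals are independent with mean

$$bw(\sigma+\eta_i),\qquad\text{where}\quad\sigma=z_i+c-1,\qquad\eta_i=\sum_{j>i}B^{i-j}z_j\in\Big[0,\frac1{B-1}\Big].\tag{4}$$

Here $\sigma=0$ if the test is false, and $\sigma=2c-1$ otherwise.

A *tape* is a sequence of signals and tick coins, one pair per round, ending at the $L$-th tick. Let $T_a$ be its law when the signals are independent with mean $aw$. A decoy has tape law $\bar T=(T_{-1}+T_0+T_1)/3$. A real test has tape law $T_{b(\sigma+\eta_i)}$.

We draw the variables of line 6 and the tape at the moment a test is called. Signals and ticks are read from the tape until there is a misreport, or a lie in a real test. This changes no distribution. The tape $t$ of a real test is *atypical* if $T_{b(\sigma+\eta_i)}(t)>2\,T_{b\sigma}(t)$.

### 6.1 The Value of Knowing the Secret

**Lemma 2.** *Suppose all earlier reports of the pass were correct. Condition on the current report and on the whole past, except the coins that produced the current guards. A guard trips with probability at most $2k\nu^{m+1}$ if the report is correct, and with probability at least $\nu^m$ otherwise.*

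**Lemma 3.** *The optimal value of $M_z$ is $1-o(1)$, uniformly in $z$.*

### 6.2 Bounding the Probability of a Breach

A *breach* is any of the following events in an armed pass:

- a misreport;
- the call of a real test with an atypical tape;
- a lie in a real test.

A pass is *spoiled* if it contains a breach or sets $\mathsf{valid}$ to 0. It is *fresh* if no earlier pass was spoiled. The *word* of a pass is the string read in line 2, provided that this line is completed without a misreport or a challenge. Otherwise the word is $\bot$.

In Lemmas 4–6 we condition on the earlier transcripts and on the current pass being fresh. Let $Q$ be the law of the transcript of an unarmed pass after these transcripts. It depends neither on $z$ nor on $\mathsf{valid}$. Put $q=Q[\text{misreport}]$.

Let $\beta_1$ and $\beta_0$ be the probabilities that the pass is spoiled, given that it is armed and unarmed respectively. The pass is spoiled with probability $\beta=\rho\beta_1+(1-\rho)\beta_0$. Lemma 2 gives $\beta_0\ge\nu^mq$, and hence

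$$\rho q\le w\beta_0\le2w(1-\rho)\beta_0.\tag{5}$$

The next lemma says that, until a breach, no transcript is much more likely in an armed pass than in an unarmed one.

**Lemma 4.** *Given that the pass is armed:*

*(a) for every transcript $\omega$, the probability that the transcript is $\omega$ and there is no breach is at most $2Q(\omega)$;*

*(b) the probability that the first breach is a misreport is at most $2q$.*

Let $F_j$ be the event that a false test of level $j$ is called with no earlier breach.

**Lemma 5.** $\Pr[F_j\mid\text{armed}]\le4w^{-4j}\beta_1$.

These two lemmas let us charge the events that could help the agent to the probability of spoiling the pass.

**Lemma 6.** *In a fresh pass,*

$$\Pr[\text{breach}]\le96Jw\beta+pw\qquad\text{and}\qquad p\Pr[\text{word}\ne z]\le8w\beta+pw.$$

### 6.3 Information in One Episode

At most one fresh pass is spoiled, and an episode has at most $1/p$ passes in expectation. So the bounds of Lemma 6 sum to $O(Jw)$ over an episode. Apart from this error, an episode amounts to a single guess at $z$.

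Let $\mathbb P^\pi_z$ and $\mathbb P^\pi_\varnothing$ be the laws of the actions, observations and rewards under a policy $\pi$ in $M_z$ and $M_\varnothing$.

**Lemma 7.** *For every policy $\pi$,*

$$2^{-J}\sum_z\mathrm{TV}(\mathbb P^\pi_z,\mathbb P^\pi_\varnothing)\le2^{1-J}.$$

**Completing the proof.** Part 1 of Theorem 1 was shown in Section 4, and part 2 is Lemma 3.

For part 3, fix an algorithm and let $K=\lfloor2^J/200\rfloor$. Couple its runs on $M_z$ and $M_\varnothing$, using the same internal coins and a maximal coupling in each episode for as long as the runs agree. The runs differ within $K$ episodes with probability at most

$$\sum_{t\le K}\mathbb E\,\mathrm{TV}\big(\mathbb P^{\pi^t}_z,\mathbb P^{\pi^t}_\varnothing\big),$$

where $\pi^t$ is the policy chosen in the run on $M_\varnothing$. The law of that run does not depend on $z$. By Lemma 7, the average of this sum over $z$ is at most $2^{1-J}K\le0.01$.

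So for some $z$ the runs agree with probability at least $0.99$. On that event the algorithm receives no reward. Finally, $K\ge2\exp((\ln H)^\gamma)$ for large $H$, because $\gamma<1/(2+3/d)$. ∎

## 7 Conclusion

The escape from the curse of horizon in tabular RL depends on seeing the state. With hidden states, a stationary model of constant size with one unknown parameter can require $\exp((\ln H)^\gamma)$ episodes, for any $\gamma<1/2$.

The result is asymptotic, and we have not optimized $S_\gamma$ or $H_\gamma$. We do not prove a matching upper bound. The exponent $1/2$ is the limit of this construction, since protecting each of $J$ digits against $2^J$ episodes costs a factor of at least $2^J$ in the horizon. We leave open whether another construction can exceed it.

## Appendix A: A Technical Lemma

**Lemma 8.** *Let $e\in\{-1,0,1\}$ and $|\eta|\le1/(B-1)$. For large $J$:*

*(a) under $T_{e+\eta}$, the ratio $T_{e+\eta}/T_e$ exceeds 2 with probability at most $2^{1-L}$;*

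*(b) $\mathrm{TV}(T_\eta,T_{-\eta})\le1/4$;*

*(c) if $e\ne0$, then under $T_{e+\eta}$ the signals satisfy $e\sum Y\le0$ with probability at most $(8/9)^L$.*

*Proof.* The length $n$ of a tape is a sum of $L$ independent geometric variables with parameter $w^2$. Its law does not depend on the mean of the signals. For $-1\le a<1$,

$$\mathbb E(1+aw^2)^n=\Big(\frac{1+aw^2}{1-a+aw^2}\Big)^L\le(1-a)^{-L}.\tag{6}$$

The ratio $R=T_{e+\eta}/T_e$ is a product of $n$ factors $1+\xi$, where $\xi=Y\eta w/(1+Yew)$. Under $T_e$ and given $n$, these factors are independent, with $\mathbb E\xi=0$ and $|\xi|\le2|\eta|w$.

For $2\le y\le L+1$ we have $|y\xi|\le1$, so $(1+\xi)^y\le\exp(y\xi)\le1+y\xi+y^2\xi^2$. By (6),

$$\mathbb E_{T_e}R^y\le(1-4y^2\eta^2)^{-L}=1+o(1),$$

because $L^3/B^2\to0$. Taking $y=L+1$ gives $T_{e+\eta}[R>2]\le2^{-L}\,\mathbb E_{T_e}R^{L+1}\le2^{1-L}$, which is (a). Taking $y=2$ gives $\chi^2(T_{\pm\eta}\,\|\,T_0)=o(1)$, which implies (b).

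For (c), each $eY$ has mean at least $w/2$. Given $n$, the Chernoff bound for signs bounds the probability by $(1-w^2/4)^{n/2}\le(1-w^2/8)^n$. Now apply (6) with $a=-1/8$. ∎

## Appendix B: Proofs for Section 6.1

### B.1 Proof of Lemma 2

Let $u$ be the correct vector. The guard $G_\ell$ was drawn as $\mathrm{Coin}(\nu^{m+1-u_\ell})$. At the start of a pass this holds by construction. Later it follows from (2), because the previous report was correct. These coins have influenced nothing so far. Hence guard $\ell$ trips with conditional probability $\nu^{m+1-u_\ell+f_\ell}$.

If $f=u$, the first claim follows by a union bound. If $f\ne u$, then $|f|\le km=|u|$ forces $f_\ell\le u_\ell-1$ for some $\ell$. That guard trips with probability at least $\nu^m$. ∎

### B.2 Proof of Lemma 3

Consider the following policy. It tracks the registers, which depend only on information that it sees. It resubmits the correct report until the report is accepted. It always supplies $x_j=z_j$. In $\mathrm{Test}(i,c)$ it guesses $\hat b=(2c-1)\,\mathrm{sign}(\sum Y)$, breaking ties arbitrarily.

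This policy never lies, so no test is false. It receives the reward unless one of three events occurs.

*A guard trips.* The expected number of instructions is at most $w^{-3}/p=w^{-4J-8}\nu^{-m}$. By Lemma 2, the probability of this event is at most $2k\nu w^{-4J-8}=2kw$.

*A guess is wrong in a real test.* The expected number of real tests is at most $J\rho/p=Jw^{-4J-4}$. By (4) and Lemma 8(c), each guess is wrong with probability at most $(8/9)^L$. The total is $o(w)$ by (1).

*Time runs out.* Each submission takes $km+O(1)$ steps, and each instruction takes $\kappa^{-km}=H/H_0$ submissions in expectation. There are at most $w^{-3}/p=wH_0$ instructions in expectation. So the expected halting time is $O(mwH)=o(H)$, and Markov's inequality bounds the probability by $o(1)$. ∎

## Appendix C: Proofs for Section 6.2

Given that a test is real, the definition of an atypical tape shows that for every tape $t$,

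$$\Pr[\text{the tape is } t \text{ and is not atypical}]\le T_\sigma(t)+T_{-\sigma}(t)\le6\,\bar T(t).\tag{7}$$

### C.1 Proof of Lemma 4

A pass without a misreport is finite almost surely. Let $\omega$ be either a complete transcript without a misreport, or an initial segment that ends with the submission of a misreport. We may assume that $\omega$ is consistent with the deterministic agent.

Then $Q(\omega)$ is the probability of the challenge coins recorded in $\omega$, multiplied by one factor $\bar T(E)$ for each test in $\omega$. Here $E$ is the set of tapes that begin as recorded in that test.

Now consider an armed pass that produces $\omega$ with no breach, other than the final misreport if there is one. All its signals and ticks are read from tapes, and no real test has an atypical tape. The challenge coins have the same probability as before. By (7), the factor for a test of level $i$ is at most $(1+6w^{4i})\bar T(E)$.

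The levels are distinct, so the probability of this event is at most

$$Q(\omega)\prod_{i\ge1}(1+6w^{4i})\le2Q(\omega).$$

This proves (a). Summing over the segments that end with a misreport proves (b). ∎

### C.2 Proof of Lemma 5

Condition on the past at the call of the false test. The test is real with probability $w^{4j}$, so suppose that it is. A misreport or a lie in it spoils the pass. Therefore the pass can stay unspoiled only if the test is abandoned through a challenge or ends with a correct guess.

The test tosses at most $Jn$ challenge coins, where $n$ is the length of its tape. So a challenge has probability at most $Jw^3\cdot L/w^2\le1/8$.

Let $g(t)$ be the agent's guess on tape $t$ when there is no challenge. Define it arbitrarily if the agent would lie or misreport first. Since $\sigma=0$, the tape has law $T_{b\eta_j}$, where $b$ is uniform. By Lemma 8(b),

$$\Pr[g(t)=b]\le\tfrac12\big(1+\mathrm{TV}(T_{\eta_j},T_{-\eta_j})\big)\le\tfrac58.$$

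So a real false test spoils the pass with probability at least $1/4$. It follows that $\beta_1\ge\frac14w^{4j}\Pr[F_j\mid\text{armed}]$. ∎

### C.3 Proof of Lemma 6

By Lemma 5, for every $i\le J+1$,

$$\sum_{j<i}\Pr[F_j\mid\text{armed}]\le8w^{-4(i-1)}\beta_1.\tag{8}$$

**First inequality.** Condition on the pass being armed, and consider its first breach. By Lemma 4(b), it is a misreport with probability at most $2q$. By Lemma 8(a), it is an atypical tape with probability at most $J2^{1-L}$.

It remains to bound the probability that the first breach is a lie in a real test of level $i$. Condition on the past at the call of a level-$i$ test, with no earlier breach. Whether the agent lies in this test is a function of the tape and the challenge coins. It is the same function for a real test and a decoy, because both read from the tape until the first lie. Let $a$ be the probability of a lie when the tape has law $\bar T$.

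- By (7), the probability that the test is real, its tape is not atypical, and the agent lies is at most $6w^{4i}a$.
- With probability $(1-w^{4i})aw^3\ge aw^3/2$, the test is a decoy, the agent lies, and its first lie is challenged. This implies $F_j$ for some $j<i$.

Averaging over the past and using (8), the first breach is a lie at level $i$ with probability at most

$$12w^{4i-3}\sum_{j<i}\Pr[F_j\mid\text{armed}]\le96w\beta_1.$$

Sum over $i$ and multiply by $\rho$. Using (5) and (1), we obtain

$$\Pr[\text{breach}]\le2\rho q+96Jw\rho\beta_1+\rho J2^{1-L}\le96Jw\beta+pw.$$

**Second inequality.** If the word is not $z$, then line 2 contains a misreport, a challenge or a lie. No signal is shown before the first of these events, so their probabilities do not depend on whether the pass is armed.

A misreport has probability at most $q$, and a challenge has probability at most $Jw^3$. Let $a_0$ be the probability of a lie in line 2. In an armed pass, the first such lie is challenged with probability $w^3$, which produces some $F_j$. By (8) with $i=J+1$, we get $a_0w^3\le8w^{-4J}\beta_1$.

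Since $p=w^{4J+4}\rho$, inequality (5) now gives

$$p\Pr[\text{word}\ne z]\le\rho q+pJw^3+8w\rho\beta_1\le8w\beta+pw.\qquad∎$$

## Appendix D: Proofs for Section 6.3

### D.1 Proof of Lemma 7

We first prove a bound for the report machine with a deterministic agent that submits only admissible reports. We then transfer it to the POMDP.

The *record* of an episode is its sequence of transcripts and halting coins. It does not include the reward. A pass with a misreport may go on forever, in which case there is no later pass and no reward. Let $\hat z$ be the word of the pass in which the machine halts, or $\bot$ if it never halts. This is a function of the record that does not involve $z$. Write $\Pr_z$ and $\Pr_\varnothing$ for probabilities when the machine starts with $\mathsf{valid}=1$ and $\mathsf{valid}=0$.

**Summing over passes.** At most one fresh pass is spoiled, so the expected sum of $\beta$ over the fresh passes is at most 1. The expected number of passes is at most $1/p$.

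The first breach occurs in a fresh pass, because an armed pass starts with $\mathsf{valid}=1$. Likewise, if the reward is 1 and there is no breach, then the halting pass is fresh. The halting coin of a pass is independent of its word. Summing Lemma 6 over the fresh passes therefore gives

$$\Pr{}_z[\text{breach}]\le97Jw,\qquad\Pr{}_z[\text{reward}=1,\ \hat z\ne z,\ \text{no breach}]\le9w.\tag{9}$$

**The record carries little information.** Define an auxiliary process that agrees with the real one until the first breach. It replaces the whole transcript of the breached pass by a new draw from $Q$, and it leaves all later passes unarmed. By (9), the law of its record is within total variation $97Jw$ of the real law.

In a fresh armed pass, let $P^\circ(\omega)$ be the probability of the transcript $\omega$ with no breach, and let $|P^\circ|$ be the total mass of $P^\circ$. In the auxiliary process, such a pass has law

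$$\widetilde P=P^\circ+(1-|P^\circ|)\,Q.$$

Lemma 4(a) gives $\widetilde P\le3Q$, so $|d\widetilde P/dQ-1|\le2$.

Given only the earlier record, the next transcript has law $(1-\rho')Q+\rho'\widetilde P$ for some $\rho'\le\rho$. Its Kullback–Leibler divergence from $Q$ is at most its $\chi^2$ divergence, which is at most $4\rho^2$. By the chain rule, the divergence of the auxiliary record from the record under $\Pr_\varnothing$ is at most

$$4\rho^2/p=4\rho\,w^{-4J-4}\le4w^6.$$

By Pinsker's inequality, the laws of the record under $\Pr_z$ and $\Pr_\varnothing$ are within total variation $\Delta\le98Jw$.

**Adding the reward.** By (9),

$$\Pr{}_z[\text{reward}=1]\le\Pr{}_\varnothing[\hat z=z]+\Delta+97Jw+9w.$$

Under $\Pr_\varnothing$ the reward is always 0. So the two joint laws of the record and the reward are within total variation

$$\Delta+\Pr{}_z[\text{reward}=1]\le\Pr{}_\varnothing[\hat z=z]+O(Jw).$$

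The events $\{\hat z=z\}$ are disjoint, and the law of the record under $\Pr_\varnothing$ does not depend on $z$. Hence the average of this distance over $z$ is at most $2^{-J}+O(Jw)$. Conditioning on the agent's coins gives the same bound for a randomized agent, with its coins included in the record.

**Returning to the POMDP.** A policy $\pi$ for the POMDP defines an agent for the report machine. This agent simulates $\pi$, draws the acceptance bits with its own coins, and forwards the accepted reports. It stops the simulation when $H$ steps have been used or an inadmissible report is accepted. From then on it submits the zero report. All the reports it submits are therefore admissible.

By (3), an inadmissible report is accepted within $H$ steps with probability at most $H\kappa^{km+1}\le w$. Outside this event, the POMDP trajectory is a function of the record, the reward and the agent's coins. It is the same function in $M_z$ and in $M_\varnothing$. Therefore, by (1),

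$$2^{-J}\sum_z\mathrm{TV}(\mathbb P^\pi_z,\mathbb P^\pi_\varnothing)\le2^{-J}+O(Jw)\le2^{1-J}.\qquad∎$$
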